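# When Is Warm-Up Necessary? A Speed Limit for Norm-Constrained Optimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riabinin et al. (2026) obtained learning rate warm-up for norm-constrained optimizers by minimizing an upper bound on the loss. We prove that warm-up is necessary, and we determine its length. When curvature grows superlinearly with the suboptimality gap, the rising part of their schedule is a speed limit for signSGD, Lion and Muon with small weight decay. Below the limit, training is stable on every star-convex loss. A sustained violation by a constant factor drives a convex loss arbitrarily high, and no later choice of learning rates brings it back. This loss is fixed before the schedule and the momentum are chosen, and a variant of it defeats AdamW. We deduce the critical length of linear warm-up up to constant factors, and an unbounded separation between warm-up and all non-increasing schedules. Finally, in dimension at least three, Euclidean normalized gradient descent without weight decay is the only momentum-free method in the family whose learning rate can be chosen independently of the initial loss.

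## 1 Introduction

We minimize a loss $f$ over a finite-dimensional normed space $(\mathcal X,\|\cdot\|)$. Write $x^\star$ for a minimizer, $f^\star=f(x^\star)$, and $\Delta^t=f(x^t)-f^\star$. A norm-constrained optimizer with weight decay $\lambda\ge0$ uses a linear minimization oracle (LMO):

$$x^{t+1}=(1-\lambda\eta^t)x^t+\eta^t\operatorname{LMO}(g^t),\qquad \operatorname{LMO}(g)\in\arg\min_{\|v\|\le1}\langle g,v\rangle, \tag{1}$$

$$g^t=\alpha m^{t-1}+(1-\alpha)\nabla f(x^t),\qquad m^t=\beta m^{t-1}+(1-\beta)\nabla f(x^t). \tag{2}$$

Here $m^{-1}=0$ and $0\le\alpha\le\beta<1$, which covers heavy-ball, Nesterov and Lion momentum. The $\ell_\infty$ norm gives signSGD and Lion, with $\operatorname{LMO}(g)=-\operatorname{sign}(g)$ and $\operatorname{sign}(0)=0$. The layer-wise spectral norm gives Muon, whose oracle returns $-UV^\top$ from the reduced SVD of each layer.

Riabinin et al. (2026) assume that the curvature at gap $u$ is at most $\mathcal K(u)$. Their descent inequality is optimized by $\eta^t\propto\lambda\Delta^t/\mathcal K(\Delta^t)$. For superlinear $\mathcal K$, which they observe in language model training, this rate first rises and then falls.

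That argument does not say what happens to other schedules. Gradient descent can explode because a large gradient causes a long step, but the steps of (1) have bounded length. One might therefore expect an aggressive start to be repaired during the decay phase. This leads to two questions.

*(i) Does training fail without warm-up, and how long must the warm-up be?*

*(ii) Which norm-constrained optimizers need it?*

Our contributions are as follows.

- We identify a speed limit for the learning rate at every stage of training. Schedules below it are stable (Theorem 1). A sustained violation causes permanent failure on a convex loss that does not depend on the schedule (Theorem 2).
- We extend the failure result to the exact smoothness assumption of Riabinin et al. and to AdamW (Propositions 3 and 4).
- We determine for which norms a large first step is always recoverable (Theorem 5).
- We find the critical length of linear warm-up, and we separate warm-up from every non-increasing schedule on a single loss (Corollaries 6 and 7).

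## 2 Related Work

**Warm-up under generalized smoothness.** Gap-dependent curvature was used to explain warm-up by Alimisis et al. (2025) and Liu et al. (2025). Both prove lower bounds for unnormalized gradient descent. The first treats constant steps. The second treats non-increasing steps, on a nonconvex function chosen after the schedule. Vaswani et al. (2026) analyze the convergence of steepest descent and Adam under non-uniform smoothness. Kovalev and Malinovsky (2026) obtain guarantees for a clipped method with a predefined warm-up and decay schedule. We are not aware of an earlier necessary condition on warm-up for (1).

**Warm-up duration.** Topollai and Choromanska (2026) find empirically that the shortest successful warm-up grows with the peak learning rate. They model this by gradient descent on a quadratic. Corollary 6 gives a two-sided worst-case law of this kind for signSGD, Lion and Muon.

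**Failure on nonsmooth losses.** Nonsmooth convex counterexamples are known for Frank–Wolfe (Nesterov, 2018), sign descent (Karimireddy et al., 2019) and Muon (Parshakova et al., 2026). Theorem 5 extends their mechanism to general norms and to smooth losses. We also use the reduction of Muon to sign momentum on diagonal matrices from Parshakova et al.

**Techniques.** Theorem 1 uses the Frank–Wolfe view of weight decay (Pethick et al., 2025) and averaged linear models (Nesterov, 2018; Li et al., 2021). Its potential resembles the Lyapunov function of Chen et al. (2024). Theorem 2 builds on zero-chain functions (Nesterov, 2004; Carmon et al., 2020) and on smoothed and nested maxima (Guzmán and Nemirovski, 2015; Garg et al., 2021). Those constructions slow a method down. Ours makes it move uphill.

## 3 Theoretical Analysis

### 3.1 Assumptions and Motivation

Fix $K_0,K_\rho>0$ and $\rho>1$, and put

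$$\mathcal K(u)=K_0+K_\rho u^\rho,\qquad \Delta'=(K_0/K_\rho)^{1/\rho}.$$

Up to a constant, $\Delta'$ is the gap at which the schedule of Riabinin et al. peaks.

**Assumption 1.** The loss is $C^2$, and $\|\nabla^2f(x)v\|_\star\le\mathcal K(f(x)-f^\star)\|v\|$ for all $x,v$.

This is the condition of Liu et al. (2025) in a general norm. Section 4.1 treats the stronger two-point form used by Riabinin et al. They also allow a term $K_1u$. It only enlarges the class, and it changes $\mathcal K$ by at most a factor of two when $K_1\le K_0/\Delta'$.

**Assumption 2.** The loss is star-convex: $\langle\nabla f(x),x-x^\star\rangle\ge f(x)-f^\star$ for all $x$.

**Assumption 3.** We have $\lambda\|x^0\|\le1$, $\lambda\|x^\star\|\le1$ and $\Delta^0\le\bar\Delta$, where $\bar\Delta\ge\Delta'$ is given.

All schedules satisfy $\eta^t>0$ and $\gamma_t:=\lambda\eta^t\le1/2$. Except in Section 4.3, we take $\lambda>0$. The letters $c$ and $C$ denote small and large positive constants, which depend only on $\rho$ unless stated otherwise. Define

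$$P_t=\prod_{i<t}(1-\gamma_i),\qquad N(u)=\frac{K_\rho(u+\Delta')^{\rho-1}}{\lambda^2},\qquad \eta^\star(u)=\frac1{\lambda N(u)}.$$

The product $P_t$ measures how far training has advanced. We call $\eta^\star$ the *speed limit*. For $u\ge\Delta'$ it equals $\lambda u/\mathcal K(u)$ up to constants.

### 3.2 Schedules Below the Speed Limit

**Theorem 1.** *Let Assumptions 1–3 hold in any norm, let $\varepsilon\in(0,1)$, and suppose that*

$$\beta\eta^t\le(1-\lambda\eta^t)\,\eta^{t-1}\qquad(t\ge1). \tag{3}$$

*If $\eta^t\le\varepsilon\,2^{-\rho-3}\,\eta^\star(P_t^{1-\varepsilon}\bar\Delta)$ for all $t$, then $\Delta^t\le P_t^{1-\varepsilon}\bar\Delta+\Delta'$ for all $t$.*

**Discussion of Theorem 1.**

- **Role of momentum.** Condition (3) asks that the learning rate grow slowly on the time scale $1/(1-\beta)$. It is vacuous without momentum. The bound itself does not depend on $\alpha$ or $\beta$.
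- **Role of decay.** A decay phase removes the term $\Delta'$, as Corollary 7 shows.

### 3.3 Schedules Above the Speed Limit

Fix a horizon $T$. We assume that the model has at least $T+2$ parameters, counting only the diagonal entries of weight matrices in the case of Muon. We also assume that the weight decay is small:

$$\lambda^2\bar\Delta\,\bigl(\bar\Delta/\Delta'+\log T\bigr)\le cK_0. \tag{4}$$

**Theorem 2.** *Consider signSGD, Lion or Muon, and let (4) hold. For every $\theta\in(0,1]$ and $M>0$, there are a convex loss and a starting point satisfying Assumptions 1–3 such that the following holds for every schedule and every momentum (2).*

*(a) $\Delta^t\ge P_t\bar\Delta-\Delta'/2$ for all $t\le T$.*

*(b) If*

$$\#\{t\le T:\ \theta/8<P_t\le\theta\}\le c\,N(\theta\bar\Delta), \tag{5}$$

*then $\Delta^t\ge M$ for every $t\le T$ with $P_t\le\theta/8$.*

**Discussion of Theorem 2.**

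- **Comparison with Theorem 1.** The window in (5) spans three half-lives of the weight decay. If $\eta^t\ge\eta$ throughout it, it contains at most $4/(\lambda\eta)$ steps. A schedule therefore fails if it exceeds $C\eta^\star(P_t\bar\Delta)$ throughout one such window. This matches Theorem 1 up to the constant factor and the arbitrarily small $\varepsilon$. The choice $\theta=1$ limits the initial learning rate, and $\theta\le\Delta'/\bar\Delta$ limits the peak.
- **The failure is permanent.** Nothing is assumed about the steps after the window. The iterates are bounded, so the loss cannot tend to infinity along them, but $M$ is arbitrary.
- **Tuning does not help.** The loss is chosen first. The theorem thus covers schedules tuned on that loss and schedules chosen adaptively during training.
- **Superlinear curvature is essential.** For $\rho\le1$, Grönwall's inequality along segments from $x^\star$ bounds the gap on $\{\lambda\|x\|\le1\}$ uniformly over the class. No such theorem can hold there.
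- **Mechanism.** A coordinate with a tiny gradient still moves at full speed. In our loss, many such coordinates move together toward a steep wall, and the gradient reveals the wall to only one more of them at each step. Turning the group back takes about $N$ steps. A schedule that covers the distance sooner carries the remaining coordinates up the wall. There the permitted curvature is so large that the same obstruction works for every step size.

## 4 Extensions

### 4.1 The Two-Point Smoothness Assumption

Riabinin et al. require

$$\|\nabla f(x)-\nabla f(x')\|_\star\le\mathcal K(f(x)-f^\star)\,\|x-x'\|\qquad\text{for all }x,x'. \tag{6}$$

Taking $x=x^\star$ shows that the gap is then at most $2K_0/\lambda^2$ on the ball $\{\lambda\|x\|\le1\}$. A schedule above the speed limit reaches this ceiling up to a constant.

**Proposition 3.** *There are $c_1,c_2>0$, depending only on $\rho$, with the following property. If $T+1\le c_2N(0)^\rho$, then Theorem 2 holds with $M=c_1K_0/\lambda^2\ge\bar\Delta$ for a loss that also satisfies (6).*

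As $\lambda\to0$, this permits horizons of order $\lambda^{-2\rho}$. The warm-up lengths in Section 5 have order $\lambda^{-2}$.

### 4.2 AdamW

AdamW replaces the oracle in (1) by $-\hat m^t/\sqrt{\hat v^t}$, where $\hat m^t$ and $\hat v^t$ are the bias-corrected moment estimates. We omit the stabilizer in the denominator and set $0/0=0$.

**Proposition 4.** *Let $\beta_1^2<\beta_2<1$. Part (b) of Theorem 2 with $\theta=1$ holds for AdamW in the $\ell_\infty$ norm. The loss and the constants may depend on $\beta_1,\beta_2$, but not on the schedule.*

### 4.3 General Norms

**Theorem 5.**

*(a) Let the norm be Euclidean and $\lambda=\alpha=0$. Put*

$$r_T=\frac{\|x^0-x^\star\|^2+\sum_{t<T}(\eta^t)^2}{2\sum_{t<T}\eta^t}.$$

*For every convex loss satisfying Assumption 1, $\min_{t<T}\Delta^t\le K_0r_T^2$ whenever $K_0r_T^2\le\Delta'$.*

*(b) Suppose instead that one of the following holds:*

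- *$\lambda=0$, $\dim\mathcal X\ge3$, and the norm is not induced by an inner product;*
- *$0<\lambda\le c\sqrt{K_0/\Delta'}$ and $\dim\mathcal X\ge2$.*

*Let $\bar\Delta\ge C\Delta'$. Fix $T$, $M$, any momentum, and any schedule with $\eta^0\ge C(K_\rho\bar\Delta^{\rho-1})^{-1/2}$. Then there are a convex loss and a starting point satisfying Assumptions 1–3 such that*

$$\|x^0-x^\star\|\le C\sqrt{\Delta'/K_0},\qquad \Delta^0\ge c\bar\Delta,\qquad \Delta^t\ge M\quad(1\le t\le T).$$

*The constants depend on $\rho$ and on the norm.*

**Discussion of Theorem 5.**

- **A single exception.** Part (a) follows from the classical analysis of the normalized subgradient method (Nesterov, 2004, Section 3.2). Its bound does not involve the initial gap. By part (b), such a bound becomes impossible once we change the geometry or add any small weight decay. The first learning rate must then vanish as $\bar\Delta\to\infty$.
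- **Comparison with Theorem 2.** Part (b) needs neither high dimension nor a bound on $T$. In exchange, its loss depends on the schedule, and it requires a larger first step.

## 5 Consequences for Practical Schedulers

We return to the setting of Theorem 2, and write $N=N(\bar\Delta)$ and $\eta_*=\eta^\star(\bar\Delta)$.

Consider a schedule that rises linearly from $\mathrm{lr}/\mathrm{div}$ to its peak $\mathrm{lr}$ in $T_w$ steps, where $\mathrm{div}\ge2$. Suppose that it then stays at or above $\mathrm{lr}/2$ for at least $6/(\lambda\,\mathrm{lr})$ steps, all before time $T$. Define

$$T_{\rm crit}=\lambda\,\mathrm{lr}\,N^2\asymp\frac{\mathrm{lr}\cdot\mathcal K(\bar\Delta)^2}{\lambda^3\bar\Delta^2}.$$

**Corollary 6 (critical warm-up length).** *Let $C\eta_*\le\mathrm{lr}\le c\,\eta^\star(0)$.*

*(a) If $\mathrm{lr}/\mathrm{div}\le c\eta_*$, $T_w\ge CT_{\rm crit}$ and (3) holds, then $\Delta^t\le\sqrt{P_t}\,\bar\Delta+\Delta'$ for all $t\le T$, on every loss satisfying Assumptions 1–3.*

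*(b) If $\mathrm{lr}/\mathrm{div}\ge C\eta_*$ or $T_w\le cT_{\rm crit}$, then $\Delta^T\ge M$ on the loss of Theorem 2 with $\theta=1$.*

The shortest safe linear warm-up is thus proportional to the peak learning rate and to the square of the initial curvature-to-gap ratio.

**Corollary 7 (separation).**

*(a) On the loss of Theorem 2 with $\theta=1$ and $M\ge\bar\Delta$, every non-increasing schedule with any momentum satisfies*

$$\min_{t\le T}\Delta^t\ge\tfrac18e^{-CT/N}\bar\Delta-\tfrac12\Delta'.$$

*(b) Consider the predetermined warm-up and decay schedule*

$$\eta^t=\frac{\lambda U_t}{4\mathcal K(2U_t)},\qquad U_{t+1}=\Bigl(1-\frac{\lambda\eta^t}2\Bigr)U_t,\qquad U_0=\bar\Delta.$$

*With any momentum satisfying (3), it achieves $\Delta^T\le CK_0/(\lambda^2T)$ for $T\ge CN$, on every loss satisfying Assumptions 1–3.*

Take $\bar\Delta/\Delta'$ large and a budget $T\asymp N$ as in (b). Every non-increasing schedule then keeps a constant fraction of the initial gap. On the same loss, warm-up reduces the gap by a factor of order at least $\mathcal K(\bar\Delta)/K_0$.

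## 6 Conclusion

Under superlinear gap-dependent curvature, the warm-up curve of Riabinin et al. marks the worst-case boundary between stable training and permanent failure for signSGD, Lion and Muon. This fixes the length of linear warm-up up to constants.

These are worst-case statements for exact oracles, and we have not optimized the constants. Our stability results use exact gradients. Theorems 1 and 2 do not decide schedules that exceed the limit only in short spikes. For AdamW we prove necessity only, and a matching guarantee remains open.

## References

- F. Alimisis, R. Islamov, A. Lucchi (2025). Why do we need warm-up? A theoretical perspective. arXiv:2510.03164.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.* 184.
- L. Chen, B. Liu, K. Liang, Q. Liu (2024). Lion secretly solves constrained optimization: as Lyapunov predicts. *ICLR*.
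- A. Garg, R. Kothari, P. Netrapalli, S. Sherif (2021). Near-optimal lower bounds for convex optimization for all orders of smoothness. *NeurIPS*.
- C. Guzmán, A. Nemirovski (2015). On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* 31.
- R. C. James (1947). Inner products in normed linear spaces. *Bull. Amer. Math. Soc.* 53.
- S. Kakutani (1939). Some characterizations of Euclidean space. *Japan. J. Math.* 16.
- S. P. Karimireddy, Q. Rebjock, S. Stich, M. Jaggi (2019). Error feedback fixes SignSGD and other gradient compression schemes. *ICML*.
- D. Kovalev, G. Malinovsky (2026). Near-optimal methods for generalized Lipschitz convex optimization. arXiv:2611.20318.
- B. Li, A. Sadeghi, G. Giannakis (2021). Heavy ball momentum for conditional gradient. *NeurIPS*.
- Y. Liu, Y. Ge, R. Pan, K. An, T. Zhang (2025). Theoretical analysis on how learning rate warmup accelerates convergence. arXiv:2509.07972.
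- Y. Nesterov (2004). *Introductory Lectures on Convex Optimization*. Kluwer.
- Y. Nesterov (2018). Complexity bounds for primal-dual methods minimizing the model of objective function. *Math. Program.* 171.
- T. Parshakova, A. Khaled, M. Crawshaw, G. Garrigos, R. M. Gower (2026). Muon does not converge on convex Lipschitz functions. arXiv:2605.08980.
- T. Pethick et al. (2025). Training deep learning models with norm-constrained LMOs. *ICML*.
- A. Riabinin, A. Veprikov, A. Bolatov, M. Takáč, A. Beznosikov (2026). Where does warm-up come from? Adaptive scheduling for norm-constrained optimizers. arXiv:2602.05813.
- K. Topollai, A. Choromanska (2026). Balancing early performance sacrifices with long-term gains: scaling learning-rate warmup duration across training horizons. arXiv:2609.33041.
- S. Vaswani, Y. Sun, R. Babanezhad (2026). Convergence of steepest descent and Adam under non-uniform smoothness. arXiv:2605.30648.

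## Appendix A. Auxiliary Lemmas

### A.1 A Comparison Principle

**Lemma 8.** *Let Assumptions 1–3 and (3) hold. Let $U_t>0$ be non-increasing, with $U_0\ge\bar\Delta$ and*

$$U_{t+1}\ge(1-\gamma_t)U_t+2(\eta^t)^2\mathcal K(2U_t).$$

*Then $\Delta^t\le U_t$ for all $t$.*

*Proof.* Let $\mathcal B=\{\lambda\|x\|\le1\}$ and $v^t=\operatorname{LMO}(g^t)/\lambda$. Then $x^{t+1}=(1-\gamma_t)x^t+\gamma_tv^t\in\mathcal B$, and $\|x^{t+1}-x^t\|\le2\eta^t$. Starting from $\bar\ell_{-1}=0$, define the affine functions

$$\ell_t(x)=\Delta^t+\langle\nabla f(x^t),x-x^t\rangle,\qquad\bar\ell_t=\beta\bar\ell_{t-1}+(1-\beta)\ell_t,\qquad\tilde\ell_t=\alpha\bar\ell_{t-1}+(1-\alpha)\ell_t.$$

All of them are nonpositive at $x^\star$, so $Q_t:=-\min_{\mathcal B}\bar\ell_t\ge0$.

The gradient of $\tilde\ell_t$ is $g^t$, so $v^t$ minimizes it on $\mathcal B$. With $\kappa=(1-\beta)/(1-\alpha)\in(0,1]$, we have $\bar\ell_t=\kappa\tilde\ell_t+(1-\kappa)\bar\ell_{t-1}$ and $\kappa\alpha+1-\kappa=\beta$. Hence

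$$-Q_t\ge\kappa\tilde\ell_t(v^t)-(1-\kappa)Q_{t-1}\ge(1-\beta)\ell_t(v^t)-\beta Q_{t-1}.$$

Put $\Phi_0=\Delta^0$ and $\Phi_t=\Delta^t+\gamma_{t-1}Q_{t-1}/(1-\beta)$. The last inequality and (3) give

$$\ell_t(x^{t+1})=(1-\gamma_t)\Delta^t+\gamma_t\ell_t(v^t)\le(1-\gamma_t)\Phi_t-\frac{\gamma_tQ_t}{1-\beta}.$$

We prove $\Phi_t\le U_t$ by induction. Follow the segment $x^t+\xi(x^{t+1}-x^t)$ for $\xi\in[0,1]$. Until the gap first reaches $2U_t$, Taylor's formula bounds it by

$$(1-\xi)\Delta^t+\xi\,\ell_t(x^{t+1})+2\xi^2(\eta^t)^2\mathcal K(2U_t)\le(1-\xi)U_t+\xi U_{t+1}\le U_t.$$

So the gap never reaches $2U_t$. Taking $\xi=1$ yields $\Phi_{t+1}\le(1-\gamma_t)\Phi_t+2(\eta^t)^2\mathcal K(2U_t)\le U_{t+1}$. ∎

### A.2 A One-Sided Smooth Maximum

For a convex function, the operator norm of the Hessian equals $\sup_{\|v\|\le1}\langle\nabla^2f\,v,v\rangle$. We use this form below.

Let $\sigma(s)=s-2+(s+2)e^{-s}$ for $s\ge0$, and $\sigma(s)=0$ for $s\le0$. This function is convex and $C^2$, and

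$$(s-2)_+\le\sigma(s)\le s_+,\qquad0\le\sigma'<1,\qquad0\le\sigma''\le1-\sigma'.$$

Put $\sigma_\mu(s)=\mu\sigma(s/\mu)$ and $a\vee_\mu b=a+\sigma_\mu(b-a)$. This operation is convex and non-decreasing in both arguments. It satisfies

$$\max\{a,b-2\mu\}\le a\vee_\mu b\le\max\{a,b\},$$

and its derivative in $b$ vanishes when $b\le a$.

Let $\ell$ be affine and $\phi$ be convex and $C^2$, both $B$-Lipschitz. Then $\ell\vee_\mu\phi$ is $B$-Lipschitz, and

$$\|\nabla^2(\ell\vee_\mu\phi)\|\le(1-\sigma')\frac{4B^2}\mu+\sigma'\|\nabla^2\phi\|\le\max\Bigl\{\frac{4B^2}\mu,\|\nabla^2\phi\|\Bigr\}. \tag{7}$$

So curvature does not accumulate under nesting.

Now equip $\mathbb R^d$ with the $\ell_\infty$ norm. Fix $\Lambda\ge1$, and put $h=1/(20\Lambda^2)$ and $q=\log(2d)/h$. The function

$$S(z)=\frac1q\log\Bigl(\frac1d\sum_{k=1}^d\cosh(qz_k)\Bigr)$$

is convex and 1-Lipschitz, with $\|z\|-h\le S\le\|z\|$ and $\|\nabla^2S\|\le q$. For $1\le n\le d$ and $\mu=h/(2n)$, define

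$$H_n(z)=z_1\vee_\mu\Bigl(z_2\vee_\mu\bigl(\cdots(z_n\vee_\mu S(z)/\Lambda)\bigr)\Bigr).$$

**Lemma 9.** *The function $H_n$ is convex and 1-Lipschitz, with $\|\nabla^2H_n\|\le8n/h+q$ and*

$$\max\{z_1,\dots,z_n,\|z\|/\Lambda\}-2h\le H_n(z)\le\|z\|.$$

*If $j\le n$ and $z_j=\dots=z_d\ge\|z\|/\Lambda$, then $\partial_kH_n(z)=0$ for all $k>j$.*

*Proof.* The bounds follow by applying the properties of $\vee_\mu$ a total of $n$ times. For the last claim, the second argument of the $j$-th operation is at most $\max\{z_{j+1},\dots,z_n,S/\Lambda\}\le z_j$. The derivative with respect to that argument is therefore zero. The coordinates $k>j$ enter only through that argument. ∎

### A.3 Walls

Let $p=2/(\rho-1)$. The next lemma truncates the barrier $(1-s)^{-p}$.

**Lemma 10.** *Let $\omega\ge0$ be continuous and bounded on $[0,\infty)$, with $\omega\ge p+1$ on $[0,1]$. Define $\chi$ and $\psi$ on $\mathbb R$ by*

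$$\chi'=\int_0^\chi\min\{(p+1)v^{1/p},\omega(v)\}\,dv,\qquad\chi(0)=1,\qquad\psi=\sigma(\chi-1).$$

*Then $\psi$ is convex, non-decreasing and $C^2$. For $s\le0$, we have $\psi(s)=0$ and $\chi(s)=(1-s)^{-p}$. The function $\chi^{-1/p}$ is 1-Lipschitz, and*

$$\psi\le\chi\le3(1+\psi),\qquad\psi'+\psi''\le C\chi^\rho.$$

*(a) For every $L\ge C$, one can choose $\omega$ so that $\psi'\le L$ and $\psi(2)\ge L/2$.*

*(b) Write $\psi_A$ for the choice $\omega\equiv A$. Then $\psi_A(s)=\sigma((1-s)^{-p}-1)$ for $s\le1-(p+1)/A$. As $A\to\infty$, we have $\psi_A(1)\to\infty$, and $A^{-1}\log(1+\psi_A'(1+s))\to s_+$ locally uniformly in $s$.*

*Proof.* The right-hand side of the equation is $C^1$ and Lipschitz in $\chi$, and it vanishes at $0$. So $\chi$ is globally defined, positive, increasing and $C^2$. It satisfies

$$\chi'\le p\chi^{1+1/p},\qquad0\le\chi''\le p(p+1)\chi^\rho,$$

and it equals $(1-s)^{-p}$ until the truncation by $\omega$ takes effect. The term $\sigma''(\chi-1)(\chi')^2$ is bounded because $\sigma''$ decays exponentially. The general claims follow.

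For (a), define $A$ by $pA^{1+1/p}=L/2$, and take $\omega(v)=(p+1)A^{1/p}(A+1-v)_+$. The truncation is inactive below $A$. Hence $\chi(1)\ge A$ and $\chi(2)\ge A+L/2$. Also $\chi'\le L/2+(p+1)A^{1/p}$. Both claims follow for large $L$, since $\psi\ge\chi-3$.

For (b), $\chi$ reaches $(A/(p+1))^p$ at $s_A=1-(p+1)/A$. From then on $\chi''=A\chi'$, so

$$\chi'(s)=p\,(A/(p+1))^{p+1}e^{A(s-s_A)}.$$

This gives $\psi_A(1)\to\infty$ and the logarithmic limit for $s>0$. Monotonicity in $s$ gives the limit for $s\le0$ and local uniformity. ∎

### A.4 Oracle Directions That Point Uphill

Call $a\ne0$ *smooth* if the dual norm is differentiable at $a$. Almost every $a$ is smooth. At a smooth point, $\operatorname{LMO}(a)=-\nabla\|a\|_\star$, and every selection of the oracle is continuous.

**Lemma 11.** *In both cases of Theorem 5(b), there are linearly independent smooth points $a_1,\dots,a_J$ and a vector $\bar v$ with $\|\bar v\|\le1/2$ such that $b=\sum_ia_i$ satisfies*

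$$\langle b,\operatorname{LMO}(a_i)-\bar v\rangle>0\qquad\text{for all }i.$$

*In the case $\lambda=0$, one can take $\bar v=0$. Within each case, these objects depend only on the norm.*

*Proof.* First let $\lambda>0$. Take a smooth $a$. Choose $b_0$ with $\|b_0\|_\star=1$ and $\langle b_0,\operatorname{LMO}(a)\rangle=0$. Choose $\bar v$ with $\|\bar v\|=1/2$ and $\langle b_0,\bar v\rangle=-1/2$. The vectors $\pm a+\epsilon b_0$ are independent, and their sum is $2\epsilon b_0$. For small $\epsilon$, we have $|\langle b_0,\operatorname{LMO}(\cdot)\rangle|\le1/4$ near both of them. A small perturbation makes them smooth and preserves the strict inequalities.

Now let $\lambda=0$. For $b\ne0$, let $\mathcal A_b$ be the set of smooth $a$ with $\langle b,\operatorname{LMO}(a)\rangle>0$. Suppose that some $b$ lies in the convex cone generated by $\mathcal A_b$. Carathéodory's theorem then writes $b$ as a sum of linearly independent elements of $\mathcal A_b$, and we are done.

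Otherwise, for every $b\ne0$ this cone is not the whole space, so it lies in a half-space $\{\langle a,v\rangle\le0\}$ with $v\ne0$. All smooth points near $-b$ belong to $\mathcal A_b$, so $\langle b,v\rangle>0$. Almost everywhere on $\{\langle a,v\rangle>0\}$, the derivative of $\|\cdot\|_\star$ in direction $b$ is nonnegative. Integrating along lines, and using continuity and evenness, we get

$$\|a+sb\|_\star\ge\|a\|_\star\qquad\text{for all }a\in v^\perp,\ s\in\mathbb R.$$

So the projection onto $v^\perp$ along $b$ has norm one. Its adjoint is a norm-one projection of $\mathcal X$ onto $b^\perp$.

We now use a classical theorem (Kakutani, 1939; James, 1947): a real normed space of finite dimension at least three, in which every hyperplane through the origin is the range of a norm-one projection, is an inner product space. This contradicts the hypothesis. ∎

## Appendix B. Proofs

### B.1 Proof of Theorem 1

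Take $U_t=P_t^{1-\varepsilon}\bar\Delta+\Delta'$. For $\gamma\le1/2$,

$$(1-\gamma)^{1-\varepsilon}\ge(1-\gamma)(1+\varepsilon\gamma)\ge1-\gamma+\varepsilon\gamma/2.$$

Hence $U_{t+1}\ge(1-\gamma_t)U_t+\varepsilon\gamma_tU_t/2$. Since $U_t\ge\Delta'$, we have $\mathcal K(2U_t)\le2^{\rho+1}K_\rho U_t^\rho$. The bound on $\eta^t$ then gives $2(\eta^t)^2\mathcal K(2U_t)\le\varepsilon\gamma_tU_t/2$, and Lemma 8 applies. ∎

### B.2 Proof of Theorem 2

The theorem needs only $\Lambda=1$. We keep a general $\Lambda$ in Steps 1–3 for Proposition 4. Here $c$ is the constant in (4) and (5), while $C$ depends on $\rho$ and $\Lambda$ but not on $c$.

**Step 1: coordinates.** Let $d=T+1$. Select $d+1$ entries $x_0,\dots,x_d$ of the parameter, using diagonal entries for Muon. The loss depends only on

$$y=(w,z),\qquad w=\frac{1+\lambda x_0}2,\qquad z=\lambda(x_1,\dots,x_d).$$

On such a loss, all three optimizers apply $-\operatorname{sign}(g^t)$ to the selected entries.

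We use the $\ell_\infty$ norm for $y$, and from now on derivatives are taken in $y$. The map $x\mapsto y$ is $\lambda$-Lipschitz. Since our loss will have $f^\star=0$, Assumption 1 follows from $\|\nabla^2f\|\le k(f)$, where $k=\mathcal K/\lambda^2$.

The starting point is $y^0=(1,0)$ and the minimizer will be $y^\star=0$, with all unselected entries zero. Both correspond to points of norm $1/\lambda$.

**Step 2: the loss.** Put

$$u=\theta\bar\Delta,\qquad a=u+\Delta',\qquad\nu=\Delta'/8,\qquad k_0=K_0/\lambda^2,\qquad n=\min\{d,\lfloor cN(u)\rfloor\}.$$

By (4), $N(u)\ge N(0)=k_0/\Delta'\ge1/c$, so $n\ge1$. Take $\psi$ from Lemma 10(a), with $L\ge C$ so large that

$$aL\ge\max\{M,\bar\Delta\},\qquad d\le cN(u)L^{\rho-1}. \tag{8}$$

Let $\varrho$ be the $C^2$ function that vanishes on $(-\infty,-1]$ and has $\varrho''(\xi)=(1-|\xi|)_+$. Then $\varrho(\xi)=\xi$ for $\xi\ge1$, and $\varrho'(\xi)<1$ for $\xi<1$.

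Write $\bar z=\frac1d\sum_kz_k$ and $s=s(z)=H_n(z)/h-2$. Define

$$\begin{aligned}
F_0&=\sigma_\nu\bigl(\bar\Delta w\vee_\nu\tfrac u8S(z)\bigr),\\
R&=\varrho(32w/\theta-2-\bar z)+\varrho(32w/\theta-24+\bar z),\\
G&=F_0+a\psi(s)+\epsilon R,\\
F_1&=C_1aL\,\bigl(H_d(z)-7\Lambda h\bigr)+\epsilon(w-\bar z),\\
f&=G+aL\,\varrho\Bigl(\frac{F_1-G}{aL}\Bigr).
\end{aligned}$$

The term $F_0$ keeps the loss high near the wall $a\psi(s)$. The term $R$ sets $z$ in motion when the window in (5) is reached. The term $F_1$ takes over beyond the wall.

Note that $F_0(y^0)=\sigma_\nu(\bar\Delta)<\bar\Delta$ and $s(0)=-2$. Choose $\epsilon\in(0,\Delta']$ so small that $G(y^0)\le\bar\Delta$, and that the gradient and Hessian of $\epsilon R$ are bounded by $\Delta'$. Then $G\ge0$, $G(0)=0$, and $G$ is $CaL$-Lipschitz. We also have

$$F_0\ge\max\{\bar\Delta w,\ uS/8\}-\Delta'/2. \tag{9}$$

The loss $f$ is a convex, non-decreasing function of the convex functions $G$ and $F_1$. Hence it is convex and $C^2$. Moreover $f\ge G$, and $\nabla f$ is a convex combination of $\nabla G$ and $\nabla F_1$.

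For a large constant $C_1=C_1(\rho,\Lambda)$, two further properties hold.

- **(A)** *If $\|z\|\le6\Lambda h$, then $f=G$.* Indeed, (9) gives $\epsilon w\le G+\Delta'/2$. So $F_1-G\le-C_1haL+2\Delta'\le-aL$.
- **(B)** *If $\|y\|\le\Lambda$ and some $z_j\ge1/(2\Lambda)=10\Lambda h$, then $f=F_1\ge aL$ and $\nabla f=\nabla F_1$.* Indeed, Lemma 9 gives $F_1\ge C_1haL-2\Lambda\epsilon$, while $G\le CaL$. So $F_1-G\ge aL$.

By (A), $f(0)=0=f^\star$ and $f(y^0)\le\bar\Delta$. So Assumptions 2 and 3 hold.

**Step 3: curvature.** Put $\bar k=aN(u)=K_\rho a^\rho/\lambda^2\ge k_0$. We claim that

$$\|\nabla^2f\|\le\begin{cases}Cc\,k_0,&s\le0,\\ Cc\,\bar k\,\chi(s)^\rho,&s>0,\end{cases} \tag{10}$$

$$k(f)\ge\bar k\,\chi(s)^\rho/C\qquad\text{if }s\ge-1/2. \tag{11}$$

For small $c$, these give Assumption 1.

We first prove (10). By (7) and (4),

$$\|\nabla^2(F_0+\epsilon R)\|\le5\bar\Delta^2/\nu+\bar\Delta q+\Delta'\le Cck_0.$$

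Condition (4) also gives $q\le CcN(u)$. The Hessian of $a\psi(s)$ vanishes for $s\le0$. For $s>0$, Lemmas 9 and 10 bound it by $Ca(n+q)\chi(s)^\rho\le Cc\bar k\chi(s)^\rho$. So (10) holds with $G$ in place of $f$.

If $s<2$, Lemma 9 gives $\|z\|<6\Lambda h$, and $f=G$ locally by (A). If $s\ge2$, then $\chi(s)\ge L/2$, and (8) gives

$$\|\nabla^2f\|-\|\nabla^2G\|\le\|\nabla^2F_1\|+\frac{\|\nabla F_1-\nabla G\|_1^2}{aL}\le CaLd\le Cc\bar k\chi(s)^\rho.$$

This proves (10).

For (11), note that $s\ge-1/2$ implies $\|z\|\ge3h/2$, and hence $S\ge h/2$. By (9),

$$\Delta'+f\ge ah/16+a\psi(s)\ge ah\chi(s)/48.$$

Now use $\mathcal K(f)\ge2^{1-\rho}K_\rho(\Delta'+f)^\rho$.

**Step 4: the trajectory.** Set $\Lambda=1$. Every update satisfies $w^{t+1}\ge(1-\gamma_t)w^t$. So $w^t\ge P_t$, and (9) proves part (a).

Now assume (5). Let $t_0$ be the first time with $32P_t/\theta<25$. If there is no such time up to $T$, part (b) is vacuous. Since $\gamma_t\le1/2$, we have $\theta/4<P_{t_0}\le\theta$.

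At a point with $z=0$ and $32w/\theta\ge25$, we have $f=G$ locally, and both terms of $R$ are in their linear range. There $\nabla_zf=0$ and $\partial_wf>0$. By induction, $y^t=(P_t,0)$ for $t\le t_0$.

For $t_0\le t\le T$, put $Y_t=1-P_t/P_{t_0}$ and $j=t-t_0+1\le d$. The updates are bounded by one, so $\|z^t\|\le Y_t$ and $\|y^t\|\le1$. We prove by induction that

$$w^t=P_t,\qquad z^t_j=\dots=z^t_d=Y_t. \tag{12}$$

This holds at $t_0$. Assuming it at time $t$, we show that $\partial_wf(y^t)>0$, and that $\partial_{z_k}f(y^t)<0$ for all $k>j$. By Lemma 9 applied to $H_d$, the corresponding derivatives of $F_1$ are $\epsilon$ and $-\epsilon/d$.

If $Y_t\ge1/2$, the claim follows from (B).

If $Y_t<1/2$, then $P_t>P_{t_0}/2>\theta/8$. All the times $t_0,\dots,t$ lie in the window of (5), so $j\le n$. We check the three terms of $G$.

- By Lemma 9, $a\psi(s)$ has zero derivative in $z_k$.
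- Since $\bar\Delta w^t\ge u/8\ge uS/8$, we have $\nabla_zF_0=0$. Also $\partial_wF_0\ge0$.
- The first argument of $\varrho$ in $R$ is at least $1$. The second is at most
$$32P_{t_0}(1-Y_t)/\theta-24+Y_t\le32P_{t_0}/\theta-24<1.$$
Hence $\partial_{z_k}R<0$ and $\partial_wR>0$.

So the derivatives of $G$ have the claimed signs, and hence so do those of $f$.

In both cases, each coordinate $k>j$ has a negative derivative now and has never had a positive one. By (2), $g^t$ is a nonnegative combination of gradients with positive weight on the current one. Its $k$-th entry is therefore negative, and

$$z_k^{t+1}=(1-\gamma_t)Y_t+\gamma_t=Y_{t+1}.$$

In the same way, $w^{t+1}=P_{t+1}$. This proves (12).

Finally, $P_t\le\theta/8$ implies $Y_t\ge1/2$. Property (B) then gives $\Delta^t\ge aL\ge M$. ∎

### B.3 Proof of Proposition 3

Use the same loss with $L=c_1k_0/a$. We choose $c_1$ small first, and then $c$ much smaller. By (4), $k_0\ge\bar\Delta/c\ge a/(2c)$. So $L\ge C$ and $aL=M\ge\bar\Delta$. Also $N(u)L^{\rho-1}=c_1^{\rho-1}N(0)^\rho$, so (8) holds with $c_2=c\,c_1^{\rho-1}$.

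It remains to prove that

$$\|\nabla f(y)-\nabla f(y')\|_1\le k(f(y))\,\|y-y'\|.$$

The loss is $Cc_1k_0$-Lipschitz. So the inequality is immediate unless $\|y-y'\|\le2Cc_1k_0/k(f(y))$. In that remaining case, $s$ varies along $[y,y']$ by at most $Cc_1k_0/k(f(y))\le1/2$, after enlarging $C$.

If $s(y)\le-1/2$, then $s\le0$ on the whole segment. By (10), the Hessian there is at most $k_0$.

Otherwise, put $\chi_0=\chi(s(y))\ge(3/2)^{-p}$. By (11) and $\rho>1/p$, the variation of $s$ is at most $Cc_1\chi_0^{-\rho}\le\chi_0^{-1/p}/2$. Since $\chi^{-1/p}$ is 1-Lipschitz, $\chi(s)\le2^p\chi_0$ on the segment. For small $c$, (10) and (11) bound the Hessian there by $k(f(y))$.

In both cases, integrating along the segment finishes the proof. ∎

### B.4 Proof of Proposition 4

In $\hat m^t$, the gradient from $i$ steps ago has weight at most $\beta_1^i$. In $\hat v^t$, its square has weight at least $(1-\beta_2)\beta_2^i$. By the Cauchy–Schwarz inequality, every entry of the update direction is bounded by

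$$\Lambda=\bigl[(1-\beta_2)(1-\beta_1^2/\beta_2)\bigr]^{-1/2}.$$

Use the loss of Section B.2 with this $\Lambda$ and $\theta=1$, and delete the second term of $R$. Steps 1–3 are unaffected. With $Y_t=1-P_t$, the bound on the updates gives

$$\|z^t\|\le\Lambda Y_t,\qquad w^t\ge1-\Lambda Y_t,\qquad\|y^t\|\le\Lambda.$$

We show by induction that $z^t_{t+1}=\dots=z^t_d=Y_t$. Let $k>t+1$. By Lemma 9, $\partial_{z_k}F_1(y^t)=-\epsilon/d$.

If $Y_t\ge1/(2\Lambda)$, then $\nabla f=\nabla F_1$ by (B). Otherwise $P_t>1/2$, so $t+1\le n$ by (5). In this case $w^t\ge1/2$ and $\|z^t\|\le1/2$. Only $R$ then contributes to $\partial_{z_k}G$, which also equals $-\epsilon/d$.

So coordinate $k$ has seen the same negative derivative at every step. Its update direction is exactly $+1$, which completes the induction. When $P_t\le1/8$, property (B) gives $\Delta^t\ge M$. ∎

### B.5 Proof of Theorem 5

**Part (a).** We may assume that no gradient vanishes. Put $e^t=\nabla f(x^t)/\|\nabla f(x^t)\|$ and $v_t=\langle e^t,x^t-x^\star\rangle\ge0$. Summing the identities

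$$\|x^{t+1}-x^\star\|^2=\|x^t-x^\star\|^2-2\eta^tv_t+(\eta^t)^2$$

shows that $v_t\le r_T$ for some $t<T$. By convexity, $f(x^t)\le f(x^\star+v_te^t)$. Along a ray from $x^\star$, the curvature is at most $2K_0$ until the gap reaches $\Delta'$. Hence $\Delta^t\le K_0r_T^2$.

**Part (b), the loss.** Take $a_i$, $b$ and $\bar v$ from Lemma 11. Put $\bar x=\bar v/\lambda$, or $\bar x=0$ if $\lambda=0$. Let $r=C\sqrt{\Delta'/K_0}$ and $\ell_i(x)=\langle a_i,x-\bar x\rangle/r$. For numbers $\vartheta_i\in[1,2]$ and a large $A$, both chosen below, define

$$f(x)=\Delta'\sum_{i=1}^J\psi_{A\vartheta_i}\bigl(1+\ell_i(x)\bigr).$$

By Lemma 10, $\|\nabla^2f\|\le C'\Delta'r^{-2}(1+f/\Delta')^\rho$. This is at most $\mathcal K(f)$ when the constant in $r$ is large.

The $a_i$ are independent. So any values $\ell_i\in[-1,1]$ are attained within distance $Cr$ of $\bar x$. Such points satisfy $\lambda\|x\|\le1$, by the bound on $\lambda$. Choose $x^\star$ with all $\ell_i=-1$, so that $f(x^\star)=0$.

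Put $\delta=(J\Delta'/\bar\Delta)^{1/p}$, and let $B$ be a large constant. The condition $\bar\Delta\ge C\Delta'$ ensures $B\delta\le1/2$. Choose $x^0$ with $\ell_1=-\delta$, and $\ell_i=-B\delta$ for $i>1$. For large $A$, the loss near $x^0$ depends on neither $A$ nor $\vartheta$, and

$$\bar\Delta/J-3\Delta'\le f(x^0)\le\bar\Delta.$$

**The first step.** Write $E(x)=\langle b,x-\bar x\rangle=r\sum_i\ell_i(x)$. The update (1) gives

$$E(x^{t+1})=(1-\gamma_t)E(x^t)+\eta^t\langle b,\operatorname{LMO}(g^t)-\bar v\rangle. \tag{13}$$

The vector $g^0$ is a positive multiple of $a_1+\sum_{i>1}\epsilon_ia_i$, where $0\le\epsilon_i\le B^{-p-1}$. For large $B$, continuity of the oracle at $a_1$ makes the inner product in (13) at least a constant $c>0$. Also

$$E(x^0)\ge-JBr\delta\ge-C(K_\rho\bar\Delta^{\rho-1})^{-1/2}.$$

The hypothesis on $\eta^0$ thus gives $E(x^1)>0$. The point $x^1$ does not depend on $A$ or $\vartheta$.

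**The later steps.** Let $\mathcal Z$ be the finite set of points that (1) can visit at times $1,\dots,T$, starting from $x^1$ and using only the directions $\operatorname{LMO}(a_i)$. By (13) and Lemma 11, $E>0$ on $\mathcal Z$. Hence $\max_i\ell_i>0$ on $\mathcal Z$.

Choose $\vartheta$ so that $\vartheta_i\ell_i(z)\ne\vartheta_j\ell_j(z')$ whenever $i\ne j$, $z,z'\in\mathcal Z$, and both sides are positive. This excludes only finitely many hyperplanes.

We claim that, as $A\to\infty$, the iterates $x^1,\dots,x^T$ converge to one such path $z^1,\dots,z^T$. Suppose this holds up to time $t$, and put $z^0=x^0$. Write $g^t=\sum_{k\le t}\pi_{tk}\nabla f(x^k)$, where $\pi_{tk}\ge0$ and $\pi_{tt}>0$. Then $g^t=\sum_iG_ia_i$ with $G_i\ge0$, and Lemma 10(b) gives

$$\frac1A\log(1+G_i)\longrightarrow\max_{k:\ \pi_{tk}>0}\vartheta_i\,\ell_i(z^k)_+.$$

The largest of these limits is positive, because $z^t\in\mathcal Z$. By the choice of $\vartheta$, it belongs to a single index $i$. Therefore $g^t/G_i\to a_i$, and $\operatorname{LMO}(g^t)\to\operatorname{LMO}(a_i)$. This proves the claim at time $t+1$.

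For large $A$, every $x^t$ with $1\le t\le T$ thus has some $\ell_i(x^t)>0$. So $f(x^t)\ge\Delta'\min_i\psi_{A\vartheta_i}(1)\ge M$. ∎

### B.6 Proofs of Corollaries 6 and 7

Let $\tau_t=\sum_{i<t}\gamma_i$, so that $P_t\le e^{-\tau_t}$. Let $n=\lfloor c_0N\rfloor$, where $c_0$ is the constant in (5). By (4), $n\ge c_0N/2$. If (5) fails for $\theta=1$, then $n\le T$ and $P_n>1/8$. In Corollary 6, write $\gamma_t=\gamma_0+bt$ during the warm-up.

**Corollary 6(a).** The hypotheses give $\gamma_0\le c/N$ and $b\le1/(CN^2)$. During the warm-up, $\tau_t\ge bt(t-1)/2$. Hence

$$\gamma_t\le\gamma_0+b+\sqrt{2b\tau_t}\le\frac{c'}N\,e^{(\rho-1)\tau_t/2},$$

where $c'$ can be made as small as we wish. This bound persists after the warm-up, since $\gamma_t\le\gamma_{T_w}$. We also have $\eta^t\le c\,\eta^\star(0)$. On the other hand,

$$\eta^\star(\sqrt{P_t}\,\bar\Delta)\ge2^{1-\rho}\min\bigl\{\eta^\star(0),\ \eta_*e^{(\rho-1)\tau_t/2}\bigr\}.$$

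So Theorem 1 applies with $\varepsilon=1/2$.

**Corollary 6(b).** The stretch after the peak contributes at least $3$ to $\tau_T$, so $P_T<1/8$. It therefore suffices to verify (5).

If (5) fails, then $\tau_n<3$, so time $n$ precedes the end of that stretch. Since $C/N\le\lambda\,\mathrm{lr}\le1/2$, we have $n\ge2$. Summing over $n/2\le t<n$ gives

$$\tau_n\ge\frac n4\min\Bigl\{\gamma_0+\frac{bn}2,\ \frac{\lambda\,\mathrm{lr}}2\Bigr\}.$$

The hypotheses give $\gamma_0\ge C/N$ or $b\ge1/(2cN^2)$. For suitable constants, the right-hand side exceeds $3$, a contradiction.

**Corollary 7(a).** If (5) holds, Theorem 2 gives $\Delta^t\ge\bar\Delta/8-\Delta'/2$ while $P_t>1/8$, and $\Delta^t\ge M$ afterwards. If (5) fails, then $P_n>1/8$. Since the schedule is non-increasing, $P_T\ge P_n^{\lceil T/n\rceil}\ge8^{-1-T/n}$, and Theorem 2(a) applies.

**Corollary 7(b).** Since $\mathcal K(v)\ge K_0v/\Delta'$, the schedule satisfies $\gamma_t\le1/(8N(0))\le1/2$. The recursion in Lemma 8 holds with equality, so $\Delta^t\le U_t$. Moreover,

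$$\frac1{U_{t+1}}\ge\frac1{U_t}+\frac{\lambda^2}{8\mathcal K(2U_t)}.$$

So $U_t$ spends at most $1+8\mathcal K(2v)/(\lambda^2v)\le9\mathcal K(2v)/(\lambda^2v)$ steps in $(v/2,v]$. Summing over the levels $v=2^{-i}\bar\Delta\ge U_T$ gives

$$T\le C'\Bigl(N+\frac{K_0}{\lambda^2U_T}\Bigr).$$

For $T\ge2C'N$, this yields $U_T\le2C'K_0/(\lambda^2T)$. ∎
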